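\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\E{{\rm E}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\hatt{\widehat}
\def\sumin{\sum_{i=1}^n}
\def\half{\tfrac12}
\def\calW{\mathcal{W}}
\def\calK{\mathcal{K}}
\def\calE{\mathcal{E}}

\title[Jump regression models fitted to smooth curves]
{Degrees of freedom and break point precision\\
for jump regression models fitted to smooth curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A step function with $d$ windows and free break points is fitted by least
squares to $n$ observations from a smooth, strictly monotone regression curve.
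We determine Akaike's bias correction, that is, the degrees of freedom of the
fit, when $d\to\infty$ with $d\le n^{1/3}/(\log n)^2$. It is asymptotic to a
constant times $n^{1/3}\log\min(d,n^{1/3}/d)$. Thus it rises until $d$ is about
$n^{1/6}$ and then falls as more windows are added. The constant is an explicit
functional of the curve and the design, multiplied by the ground state energy
constant of an elastic chain in a Brownian potential. The same threshold governs
estimation. Below it the largest break point error is of exact order
$dn^{-1/3}$, and the errors are negligible relative to the window width if and
only if $d=o(n^{1/6})$.
\end{abstract}

\maketitle

\section{Introduction}
\label{section:intro}

Suppose that pairs $(x_i,y_i)$ are observed, with
\begin{equation}
\label{eq:model}
y_i=m(x_i)+\eps_i\quad\text{for }i=1,\ldots,n,
\end{equation}
where the $x_i$ have density $f$ on the unit interval and the errors have mean
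zero and variance $\sigma^2$. The jump regression model with $d$ windows consists
of the step functions with $d-1$ free break points and $d$ free levels. Let
$\hatt m$ be the least squares fit. An information criterion of the Akaike type
needs the amount by which the maximised log-likelihood overstates the predictive
quality of $\hatt m$. This is
\begin{equation}
\label{eq:b}
b_n(d)=\sigma^{-2}\,\E\sumin\eps_i\{\hatt m(x_i)-m(x_i)\},
\end{equation}
also known as the degrees of freedom of the fit \citep{Efron04}.

\citet{GHH} derive such a correction for their criterion AJIC. They allow $m$ to
lie outside the model, and they intend their scores to be compared with those of
smooth models. Their derivation needs a real jump of $m$ at every fitted break
point, however, and each break point then contributes a constant. If $m$ is
continuous, the drifts of their limiting compound Poisson processes vanish and
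the formula is undefined. This leaves open the value of (\ref{eq:b}) in the very
case that the smooth competitors are there to cover.

We answer this question for smooth and strictly monotone $m$ and a growing number
of windows. Theorem \ref{theorem:bias} shows that, when $d\to\infty$ with
$d\le n^{1/3}/(\log n)^2$,
\begin{equation}
\label{eq:main}
b_n(d)\sim{2^{8/3}\over3}\,\alpha V\Bigl({n\over\sigma^2}\Bigr)^{1/3}
\log\min\Bigl(d,{n^{1/3}\over d}\Bigr),
\qquad V=\int_0^1|m'|^{2/3}f^{1/3}\,\dd x,
\end{equation}
where $\alpha>0$ is a universal constant. For $d=n^\beta$ the logarithm is
$\min(\beta,\frac13-\beta)\log n$. So the degrees of freedom are not monotone in
the number of windows. A fit with $n^{1/4}$ windows has asymptotically half as
many as one with $n^{1/6}$ windows, and just as many as one with $n^{1/12}$.

The turning point is also the limit for locating break points. Let $\gamma_j^*$ be
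the break points of the best approximation to $m$ with $d$ windows.
Theorem \ref{theorem:breaks} shows that $\max_j|\hatt\gamma_j-\gamma_j^*|$ is of
exact order $dn^{-1/3}$ in root mean square when $d\le n^{1/6}$. It also shows
that this error is negligible relative to the window width $1/d$ if and only if
$d=o(n^{1/6})$.

The reason is that the break points move collectively. On a suitable scale,
introduced in Section \ref{section:model}, the approximation error ties
neighbouring break points together like springs, while each break point sees its
own stretch of noise as a Brownian potential. A run of $\ell$ break points gains
by moving a distance of order $\ell n^{-1/3}$, and each dyadic value of $\ell$
contributes the same amount, of order $n^{1/3}$, to (\ref{eq:b}). These gains stop
when $\ell$ reaches $d$. They also stop when the movement reaches the window width,
since a shift by a whole window merely relabels the break points. Counting the
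remaining scales gives the logarithm in (\ref{eq:main}).
Section \ref{section:chain} analyses such chains, and
Section \ref{section:windows} shows that least squares is described by one. The
two theorems are proved in Sections \ref{section:ajic} and \ref{section:breaks},
and Section \ref{section:remarks} lists some open points.

Earlier work on Akaike's correction for these models keeps $d$ fixed and takes
the breaks to be real. Besides \citet{GHH}, see \citet{Ninomiya15} and
\citet{NakajimaNinomiya25}, where a jump point counts as three parameters. For
smooth curves and a fixed number of splits, \citet{BuhlmannYu02} and
\citet{BanerjeeMcKeague07} obtain cube root asymptotics for the split points.
Those results do not say what happens as $d$ grows. For growing $d$ there are
risk bounds and rates, as in \citet{Lebarbier05} and \citet{Boysen09}, but these
control the approximation error only up to a constant factor and so cannot detect
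the terms studied here. That degrees of freedom can fail to be monotone in nested
models was shown by examples in \citet{KaufmanRosset14} and \citet{Janson15}. We
know of no earlier evaluation of (\ref{eq:b}) for a smooth curve and growing $d$,
even up to constants.

The chain with exactly Brownian potentials is studied by \citet{OPW25}, as a
reduced form of the random field Ising model. They prove that its ground state
energy is asymptotic to $-\alpha d\log d$, with the $\alpha$ of (\ref{eq:main}),
and they bound the energy of the optimal path scale by scale.
\citet{OttoPalmieri26} give a quantitative version for a continuum variant. The
decomposition into scales used below comes from this line of work, which goes
back to \citet{LeightonShor89} and \citet{DingWirth23}. Our potentials are only
approximately Brownian, are dependent, and saturate at the window width. We
therefore develop the required bounds by Gaussian comparison, for processes known
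only through inequalities for their increments.

\section{The model and its least false parameters}
\label{section:model}

The following conditions are in force in all statements about (\ref{eq:model}).

\begin{assumption}
\label{assumption:data}
The $x_i$ are i.i.d., with a density $f\in C^3[0,1]$ that is positive on $[0,1]$.
The curve $m$ is in $C^4[0,1]$ and $m'$ has no zeros. The errors are
$\eps_i=\sigma\xi_i$, where the $\xi_i$ are i.i.d.\ and sub-Gaussian, with mean
zero and variance one, and are independent of the $x_i$.
\end{assumption}

\begin{assumption}
\label{assumption:d}
The number of windows $d=d_n$ tends to infinity, and $d\le n^{1/3}/(\log n)^2$.
\end{assumption}

With $V$ as in (\ref{eq:main}), put
\[
L=\lfloor\min(d,n^{1/3}/d)\rfloor,\qquad h=V/d,\qquad\eta=L^{-1/7},
\]
and note that $L\to\infty$. Statements are for all sufficiently large $n$.
Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to
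line. They depend only on $m$, $f$, the law of $\xi_i$, and a compact subinterval
of $(0,\infty)$ containing $\sigma$.

Let $F$ be the distribution function of the $x_i$. Replacing $x_i$ by $F(x_i)$ and
$m$ by $m\circ F^{-1}$ preserves $V$ and the fitted values, and it changes
distances between break points by bounded factors. We may also change the sign of
the responses. In the proofs we therefore take the $x_i$ uniform and $m'>0$.

\subsection{The bias and the gain}

Keep $\sigma$ fixed in the normal log-likelihood
$\ell_n(g)=-\sumin\{y_i-g(x_i)\}^2/(2\sigma^2)$, and let $k_n(g)$ be its mean given
the design, for non-random $g$. Akaike's correction is
$\E\{\ell_n(\hatt m)-k_n(\hatt m)\}$, and expanding the squares gives (\ref{eq:b}).
We shall reach it through the gain
\begin{equation}
\label{eq:G}
G=\sumin\eps_i^2-\sumin\{y_i-\hatt m(x_i)\}^2
=\max_g\sumin\bigl\{2\sigma\xi_i(g-m)(x_i)-(g-m)^2(x_i)\bigr\}.
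\end{equation}
The maximum is over functions that are constant on windows
$I_j=(\gamma_{j-1},\gamma_j]$, with $0=\gamma_0\le\cdots\le\gamma_d=1$. No minimum
window length is imposed, and $\hatt\gamma$ is any measurable choice of optimal
break points.

\subsection{A change of scale}

Let $\phi(x)=\int_0^xm'(t)^{2/3}\,\dd t$, so that $\phi(1)=V$. This is the
classical compander of quantisation theory \citep{PanterDite51}. The {\it size}
$\Delta$ of an interval is the length of its image under $\phi$. We describe a
partition by $v_j=\phi(\gamma_j)$, and write $\Delta_j=v_j-v_{j-1}$.

For an interval $I$ with image $(z,z+\Delta]$ we have
\begin{equation}
\label{eq:AI}
A(I):=\min_a\int_I(m-a)^2\,\dd x={\Delta^3\over12}\,q(z,\Delta),
\end{equation}
where $q$ is positive and $C^3$ on its compact domain, and $q(z,0)=1$. To see this,
let $I=(s,t]$ and $x_\theta=s+\theta(t-s)$, and use square brackets for divided
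differences. Then $\Delta=(t-s)\phi[s,t]$ and
\[
A(I)=\half(t-s)^3\int_0^1\!\!\int_0^1(\theta-\theta')^2\,
m[x_\theta,x_{\theta'}]^2\,\dd\theta\,\dd\theta',
\]
and both divided differences are positive $C^3$ functions.

For a partition $v$, let $a_j$ be the average of $m$ over $I_j$, and let
$\psi_v=a_j-m$ on $I_j$. The approximation error is
$A(v)=\sum_jA(I_j)=\int\psi_v^2\,\dd x$. The least false partition $v^*$ minimises
it, and $A_d=A(v^*)$. We shall see that $v^*$ is unique for large $d$. Its break
points, windows, levels and residual function are written $\gamma_j^*$, $I_j^*$,
$a_j^*$ and $\psi_*$.

\section{The case of a chain in a Gaussian potential}
\label{section:chain}

Let $\calW_d$ be the space of real paths $w=(w_0,\ldots,w_d)$ with $w_0=w_d=0$. With
independent two-sided standard Brownian motions $W_j$, define
\[
D(w)=\half\sum_{j=1}^d(w_j-w_{j-1})^2,\qquad W(w)=\sum_{j=1}^{d-1}W_j(w_j),
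\]
and
\begin{equation}
\label{eq:mu}
M(d)=\E\sup_{w\in\calW_d}\{W(w)-D(w)\},\qquad\mu(d)=M(d)/d.
\end{equation}
Brownian scaling gives $\E\sup(aW-\beta D)=a^{4/3}\beta^{-1/3}M(d)$. Restricting to
paths with $w_k=0$ shows that $M$ is superadditive, $M(k+k')\ge M(k)+M(k')$.

A centred Gaussian process $X$ with continuous sample paths, indexed by a subset
of $\calW_d$, will be called {\it $\Lambda$-dominated} if
\[
\E\{X(w)-X(w')\}^2\le\sum_j\bigl(|w_j-w_j'|\wedge\Lambda\bigr).
\]
Here $0<\Lambda\le\infty$. Every such process is $\infty$-dominated, and so is $W$.

We use two facts about Gaussian variables. The first is the Sudakov--Fernique
inequality with drift \citep{Vitale00}. If $X$ and $X'$ are centred separable
Gaussian processes and the increments of $X$ have variances no larger than those
of $X'$, then $\E\sup(X+g)\le\E\sup(X'+g)$ for non-random continuous $g$. We refer
to this as {\it comparison}. Secondly, if $Y$ is a convex Lipschitz function of a
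standard normal vector $\zeta$, and $\tau^2=\E|\nabla Y|^2$, then
\begin{equation}
\label{eq:convex}
{\rm Var}\,Y\le\tau^2,\qquad
\E\exp\{t(\E Y-Y)\}\le\exp(\half t^2\tau^2)\quad\text{for }t>0.
\end{equation}
The first part is the Poincar\'e inequality. For the second, apply the inequality
$\E\exp[\inf_y\{g(y)+\half|\zeta-y|^2\}]\le\exp\E g(\zeta)$ of
\citet{BobkovGotze99} to $g=-tY+\half t^2|\nabla Y|^2$. By convexity the infimum
is at least $-tY(\zeta)$.

\subsection{Separating two scales}

An {\it $\ell$-grid} is a set of integers $0=t_0<\cdots<t_N=d$ whose block lengths
$\ell_b=t_b-t_{b-1}$ lie in $[\ell,2\ell]$. One exists for each integer
$1\le\ell\le d$. Let $\Pi w$ be the linear interpolation of $w$ between the grid
points. Then $D(w)=D(\Pi w)+D(w-\Pi w)$.

\begin{lemma}
\label{lemma:split}
We have $\mu(N\ell)\le\mu(N)+\mu(\ell)$ for all positive integers $N,\ell$. For a
$\Lambda$-dominated $X$ and an $\ell$-grid,
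\begin{equation}
\label{eq:splitA}
\E\sup\{X(w)-D(w)+\half D(\Pi w)\}\le\sum_bM(\ell_b)+C\ell M(N).
\end{equation}
If $\Lambda$ is finite, then also
\begin{equation}
\label{eq:splitB}
\E\sup\Bigl\{X(w)-D(w)-\sum_b(|w_{t_b}|\wedge\Lambda)\Bigr\}
\le\sum_bM(\ell_b)+Cd.
\end{equation}
The constant $C$ is absolute.
\end{lemma}

\begin{proof}
Write $p_b=w_{t_b}/\ell$, so that $p\in\calW_N$ and $D(\Pi w)\ge\half\ell D(p)$. By
convexity,
\[
\sum_j|(\Pi w)_j|\le\sum_b\half(\ell_b+\ell_{b+1})|w_{t_b}|\le2\ell^2\sum_b|p_b|.
\]
Apply this and the triangle inequality to a difference of two paths. It follows
that the increment variances of $X$ are at most those of
$W(w-\Pi w)+\sqrt2\,\ell W'(p)$, where $W'$ is an independent process of the same
kind on $\calW_N$. After comparison we may maximise separately over $w-\Pi w$ and
$p$. The first maximum has mean $\sum_bM(\ell_b)$. For (\ref{eq:splitA}), the second
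has mean at most $\ell\,\E\sup(\sqrt2W'-D/4)=2^{4/3}\ell M(N)$. If all blocks have
length $\ell$ and the term $\half D(\Pi w)$ is absent, the same argument gives
$\ell\,\E\sup(W'-D)$ for the second part. Thus $M(N\ell)\le NM(\ell)+\ell M(N)$,
which is the first claim.

For (\ref{eq:splitB}) put $\lambda=\Lambda/\ell$. On each block $|\Pi w|$ is largest
at an endpoint, so
\[
\sum_j(|w_j|\wedge\Lambda)\le\sum_j|(w-\Pi w)_j|+4\ell^2\sum_b(|p_b|\wedge\lambda).
\]
Let the $Z_b$ be independent copies of $2^{-1/2}\{B(x+\lambda)-B(x)-B(\lambda)\}$,
with $B$ a two-sided Brownian motion. They vanish at zero and have increment
variances $|x-x'|\wedge\lambda$. By comparison it suffices to show that $\E S\le CN$,
where
\[
S=\sup_{p\in\calW_N}\Bigl[\sum_b\{2Z_b(p_b)-|p_b|\wedge\lambda\}-\half D(p)\Bigr].
\]
For integers $k$, let $\zeta_{b,k}$ be the supremum of $2Z_b(x)-|x|\wedge\lambda$
over $[k,k+1]$. We have $\E\exp\{Z_b(k)-\half(|k|\wedge\lambda)\}=1$. The supremum
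of $Z_b(x)-Z_b(k)$ over this interval has an exponential moment bounded uniformly
in $k$ and $\lambda$, by comparison with Brownian motion and Gaussian
concentration. The Cauchy--Schwarz inequality gives $\E\exp(\zeta_{b,k}/4)\le C$.
Sum over the integer parts $k_b$ of the $p_b$, with $k_0=0$, and use independence
across $b$:
\[
\E\exp(S/4)\le\sum_{k_1,\ldots,k_{N-1}}\ \prod_{b=1}^{N-1}
C\exp\{-(|k_b-k_{b-1}|-1)_+^2/16\}\le e^{CN}.
\]
Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}
\label{lemma:mu}
The limit $\alpha=\lim_{k\to\infty}\mu(k)/\log k$ exists and is finite. Moreover
$\mu(k)\le C\log k$, and $\mu(k)-\mu(k')$ is bounded when $k/k'$ is bounded away from
zero and infinity.
\end{lemma}

\begin{proof}
The number $M(2)=\E\sup_x\{W_1(x)-x^2\}$ is finite. By Lemma \ref{lemma:split} the
sequence $\mu(2^r)$ is subadditive, so $\mu(2^r)/r$ converges. Together with
superadditivity of $M$ we also get $0\le\mu(2^{r+1})-\mu(2^r)\le\mu(2)$. For
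$k\le2^r$, splitting $k$ according to its binary expansion gives
\[
M(k)\ge k\mu(2^r)-\mu(2)\sum_{i\le r}2^i(r-i)\ge k\mu(2^r)-C2^r.
\]
Apply this also to $2^r-k$, and use $M(k)\le M(2^r)-M(2^r-k)$. The result is
$|M(k)-k\mu(2^r)|\le C2^r$. Hence $|\mu(k)-\mu(2^r)|\le C$ for $2^{r-1}<k\le2^r$, and
all the claims follow.
\end{proof}

\subsection{The size of near maximisers}

For $d\ge2$ put $r=\lceil\log_2d\rceil$. For $0\le i\le r$, let $\Pi_i$ be
interpolation on the grid $\{\lfloor bd2^{-i}\rfloor:0\le b\le2^i\}$. These grids are
nested, $\Pi_0=0$, and $\Pi_r$ is the identity. Define
\[
Q(w)=\sum_{i=1}^r2^{-i/2}D(\Pi_iw).
\]
For a standard normal vector $\zeta$ and $t>0$ we have
\begin{equation}
\label{eq:Q}
\|w\|_\infty^2\le Cd\,Q(w),\qquad
\E\sup_w\Bigl\{t\sum_j\zeta_jw_j-Q(w)\Bigr\}\le Ct^2d^2.
\end{equation}
Indeed, $w$ is the sum of the paths $w^{(i)}=\Pi_iw-\Pi_{i-1}w$. Each vanishes on a
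grid of mesh at most $Cd2^{-i}$ and has $D(w^{(i)})\le D(\Pi_iw)$, so
\[
\|w^{(i)}\|_\infty^2\le Cd2^{-i}D(\Pi_iw),\qquad
\|w^{(i)}\|_2^2\le Cd^24^{-i}D(\Pi_iw).
\]
The first part of (\ref{eq:Q}) follows by Cauchy--Schwarz. For the second, $w^{(i)}$
lies in a fixed space of dimension at most $2^i$. If $\zeta^{(i)}$ is the projection
of $\zeta$ on that space, level $i$ contributes at most
$Ct^2d^24^{-i}2^{i/2}\|\zeta^{(i)}\|_2^2$. This has mean at most $Ct^2d^22^{-i/2}$,
which is summable.

\begin{lemma}
\label{lemma:near}
Let $X$ be $\infty$-dominated, and let $\hatt w$ be a random path in its index set
with $\E\{X(\hatt w)-D(\hatt w)\}\ge M(d)-Kd$. Then, with $C$ depending only on $K$,
\[
\E D(\hatt w)\le Cd\log d,\qquad\E Q(\hatt w)\le Cd,\qquad
\E\|\hatt w\|_\infty^2\le Cd^2.
\]
\end{lemma}

\begin{proof}
The $i$th grid is an $\ell$-grid with $\ell=\max(1,\lfloor d2^{-i}\rfloor)$ and
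$N\le2^i$. By superadditivity and Lemma \ref{lemma:mu}, the right side of
(\ref{eq:splitA}) is at most $M(d)+Cdi$. Evaluating the left side at $\hatt w$ gives
$\E D(\Pi_i\hatt w)\le Cdi$. Take $i=r$ for the first claim, sum over $i$ for the
second, and use (\ref{eq:Q}) for the third.
\end{proof}

For each $\ell$, fix a finite set $\calK_\ell\subset\calW_\ell$ containing zero, such
that $Y_\ell=\max_{\calK_\ell}(W-D)$ has mean at least $M(\ell)-1$. This is possible by
monotone convergence. Lemma \ref{lemma:near} applies to the maximiser $w^\circ$. The
variable $Y_\ell$ is a convex function of finitely many standard normals, with
squared gradient $\sum_j|w_j^\circ|\le\ell\|w^\circ\|_\infty$. Hence
\begin{equation}
\label{eq:Y}
Y_\ell\text{ satisfies (\ref{eq:convex}) with }\tau^2\le C\ell^2.
\end{equation}

\subsection{Every scale contributes}

\begin{lemma}
\label{lemma:growth}
For $k\ge\ell$ we have $\mu(k)-\mu(\ell)\ge c\log(k/\ell)-C$. In particular $\alpha>0$.
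\end{lemma}

\begin{proof}
By Lemma \ref{lemma:mu} we may take $k=4^r\ell$ with $r\ge1$. For $i=0,\ldots,r-1$,
divide $[0,k]$ into $4^i$ equal intervals. On each such interval $J$ let $T_J$ be the
tent function with slopes $\pm1$. Its sum over the integers is $s_J=|J|^2/4$, and the
$s_{J'}$ with $J'\subsetneq J$ add up to at most $s_J/3$. For a family of signs
$e=(e_J)$ and a constant $\theta>0$, put $w^e=\theta\sum_Je_JT_J$. The slopes of
different tents are orthogonal, so $D(w^e)=\half\theta^2rk$.

Take an independent standard normal for each $J$ and each assignment of signs to $J$
and the intervals containing it. Let $\zeta_J(e)$ be the one selected by $e$, and put
$U(e)=\sum_J(\theta s_J/2)^{1/2}\zeta_J(e)$. If $\sum'$ runs over the maximal intervals
on which $e$ and $e'$ differ, then
\[
\E\{U(e)-U(e')\}^2\le\tfrac43\theta{\sum}'s_J
=2\theta{\sum}'(s_J-s_J/3)\le\sum_j|w_j^e-w_j^{e'}|.
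\]
Choose the signs from the top down, each time selecting the larger of two new
normals. That maximum has mean $\pi^{-1/2}$, so comparison gives
\[
\E\max_eW(w^e)\ge\E\max_eU(e)\ge rk\{\theta/(8\pi)\}^{1/2}.
\]
With a small fixed $\theta$ we obtain $\E\max_e\{W(w^e)-D(w^e)\}\ge crk$.

Each $w^e$ is linear on the $4^r$ consecutive blocks of length $\ell$. On block $b$,
add the best path from $\calK_\ell$ to $w^e$, and let $Y_b(e)$ be the resulting increase
in $W-D$. For fixed $e$ it has the law of $Y_\ell$, since Brownian increments are
stationary. It depends on $e$ through only $r$ signs. The exponential bound in
(\ref{eq:Y}), applied to these $2^r$ variables, gives
$\E\min_eY_b(e)\ge M(\ell)-1-C\ell\sqrt r$. Adding over the blocks yields
$\mu(k)\ge\mu(\ell)+cr-C\sqrt r$, which implies the claim.
\end{proof}

\subsection{Potentials that saturate}

The next lemma collects what we shall apply to the regression problem.

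\begin{lemma}
\label{lemma:chain}
Let $K\ge1$, and let $L\le d$ be an integer with $L/K\le d\wedge\Lambda\le KL$, where
$\Lambda<\infty$. The following hold for $L\ge L_0$, with $L_0,c,C$ depending only
on~$K$.
\begin{enumerate}
\item[(i)] If $X$ is $\Lambda$-dominated, then $\E\sup(X-D)\le d\{\mu(L)+C\}$.
\item[(ii)] If in addition a random path $\hatt w$ satisfies
$\E\{X(\hatt w)-D(\hatt w)\}\ge d\{\mu(L)-K\}$, then
$\E(\|\hatt w\|_\infty\wedge\Lambda)\ge cL$.
\item[(iii)] Let $X$ be a centred Gaussian process whose index set contains all paths
with $\max_j|w_j-w_{j-1}|\le L^{4/5}$, and suppose that
\[
\E\{X(w)-X(w')\}^2\ge\sum_j|w_j-w_j'|-{K\over\Lambda}\sum_j(w_j-w_j')^2.
\]
Then $\E\sup(X-D)\ge d\{\mu(L)-C\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lemma:mu}, $\sum_bM(\ell_b)=d\{\mu(\ell)+O(1)\}$ for every $\ell$-grid.

(i) If $d\le\Lambda$, then $d\le KL$, and comparison with $W$ gives the bound. Otherwise
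$\Lambda\le KL$. We then use (\ref{eq:splitB}) with an $L$-grid, for which the subtracted
sum is at most $N\Lambda\le Kd$.

(ii) Use (\ref{eq:splitB}) with $\ell=\lfloor L/R\rfloor$, and evaluate its left side at
$\hatt w$. For a sufficiently large constant $R$, Lemma \ref{lemma:growth} gives
\[
\E\sum_b(|\hatt w_{t_b}|\wedge\Lambda)\ge d\{\mu(L)-\mu(\ell)-C\}\ge d.
\]
The sum has at most $d/\ell$ terms, so $\E(\|\hatt w\|_\infty\wedge\Lambda)\ge\ell$.

(iii) Take an $L$-grid. Let $T_0$ be the finite set of paths that obey the slope
restriction and whose piece on each block $b$ belongs to $\calK_{\ell_b}$. Let
$\bar Q(w)$ be the sum of $Q$ over the pieces. On each block choose $w^\circ$ if it obeys
the slope restriction, and zero otherwise. By Lemma \ref{lemma:near}, the second case
has probability at most $2L^{-8/5}\E D(w^\circ)\le CL^{-1/2}$. By (\ref{eq:Y}),
$\E Y_{\ell_b}^2\le C(L\log L)^2$, so the expected loss from that case is $O(L)$. Since
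also $\E Q(w^\circ)\le CL$, we get
\[
\E\max_{T_0}(W-D-\bar Q)\ge d\{\mu(L)-C\}.
\]
Let $X'(w)=(K/\Lambda)^{1/2}\sum_j\zeta_jw_j$, with $\zeta$ standard normal and
independent of $X$. The increment variances of $X+X'$ are at least those of $W$. By
comparison, the left side above is at most
$\E\max_{T_0}(X-D)+\E\max_{T_0}(X'-\bar Q)$. The last term is at most
$C\sum_b\ell_b^2/\Lambda\le Cd$, by (\ref{eq:Q}).
\end{proof}

\section{The multi-windows model, under a smooth curve}
\label{section:windows}

We return to the regression problem, and first isolate an event on which the data
behave regularly. For an interval $I$, let $N_I$ be the number of $x_i$ in $I$, let
$\sum_I$ denote summation over these, and let $\bar m_I$ be the average of their
$m(x_i)$. Put $S_I=\sum_I\{m(x_i)-\bar m_I\}^2$. On a suitable probability space there
are a standard Brownian motion $B$ and an event $\calE$, of probability at least
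$1-n^{-10}$, on which for all intervals $I$
\begin{gather}
\bigl|N_I-n|I|\bigr|\le C\{(n|I|\log n)^{1/2}+\log n\},\label{eq:E1}\\
\Bigl|\sum\nolimits_I\xi_i\Bigr|\le C(N_I\log n)^{1/2},\qquad
\Bigl|\sum\nolimits_I\xi_i\{m(x_i)-\bar m_I\}\Bigr|\le C(S_I\log n)^{1/2},\label{eq:E2}\\
\sup_x\Bigl|\sum_{x_i\le x}\xi_i-\sqrt n\,B(x)\Bigr|\le Cn^{1/4}\log n.\label{eq:E3}
\end{gather}
Here (\ref{eq:E1}) is Bernstein's inequality for intervals with endpoints in
$n^{-1}\mathbb{Z}$, extended by monotonicity. For (\ref{eq:E2}), condition on the design
and apply the sub-Gaussian tail bound to at most $n^2$ sets of indices. For
(\ref{eq:E3}), order the errors by their $x_i$. By \citet{KMT76}, their partial sums can
be coupled with a Brownian motion to within $C\log n$, with the required probability.
By (\ref{eq:E1}) and the Brownian modulus of continuity, changing the time argument
from $N_{[0,x]}$ to $nx$ costs at most $Cn^{1/4}\log n$.

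Let $\|g\|_I$ be the supremum of $|g|$ on $I$ plus its total variation there.
Integration by parts turns (\ref{eq:E1}) into
\begin{equation}
\label{eq:BV}
\Bigl|\sum\nolimits_Ig(x_i)-n\int_Ig\,\dd x\Bigr|
\le C\|g\|_I\{(n|I|\log n)^{1/2}+\log n\}.
\end{equation}

\subsection{The windows have nearly equal sizes}

\begin{lemma}
\label{lemma:regular}
Every least false partition has $\max_j|\Delta_j-h|\le\half\eta h$. On $\calE$, so does
every least squares partition.
\end{lemma}

\begin{proof}
A least squares partition minimises $\sum_j\Gamma(I_j)$, where
\[
\Gamma(I)=S_I+2\sigma\sum\nolimits_I\xi_i\{m(x_i)-\bar m_I\}
-\sigma^2\Bigl(\sum\nolimits_I\xi_i\Bigr)^2\Big/N_I,
\]
and $\Gamma(I)=0$ if $N_I=0$. Let $I$ have size $\Delta$. Apply (\ref{eq:BV}) to $(m-a)^2$
for $a$ in the range of $m$ on $I$, and then use (\ref{eq:E2}). This gives
\begin{equation}
\label{eq:Gamma}
|\Gamma(I)-nA(I)|\le C\{(n\Delta^3\log n)^{1/2}+\log n\}\le Cn(\Delta^3+h^3)/L,
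\end{equation}
where the last step uses $L^2\log n\le Cnh^3$, a consequence of
Assumption \ref{assumption:d}. The rest of the proof uses only (\ref{eq:Gamma}), so it
also covers the least false case $\Gamma=nA$.

Let $H\ge h$ be the largest size in a minimising partition, and $H'\le h$ the smallest.
Its cost is no more than that of the partition with equal sizes, so
$\sum_j\Delta_j^3\le Cdh^3$ and $H\le CL^{-2/3}$. By (\ref{eq:AI}) and (\ref{eq:Gamma}),
\[
12\,\Gamma(I)/n=\Delta^3+O(L^{-2/3}H^3)\quad\text{whenever }\Delta\le2H.
\]
Put $R=\lceil L^{1/6}\rceil$, and consider a run of $R$ consecutive windows with mean size
$\bar\Delta$. Making their sizes equal cannot lower the cost. Summing over the run,
\[
\sum|\Delta_j-\bar\Delta|^3\le\sum(\Delta_j-\bar\Delta)^2(\Delta_j+2\bar\Delta)
=\sum\Delta_j^3-R\bar\Delta^3\le CL^{-1/2}H^3.
\]
Sizes within a run therefore differ by at most $CL^{-1/6}H$.

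Take one run containing a largest window and one containing a smallest, with mean
sizes $\bar\Delta_1$ and $\bar\Delta_2$. If they share a window, then
$H-H'\le CL^{-1/6}H$. If not, replace the first by $R+1$ windows of equal size and the
second by $R-1$. Since $R^3/(R\pm1)^2=R\mp2+O(1/R)$, optimality gives
\[
2(\bar\Delta_1^3-\bar\Delta_2^3)\le C(R^{-1}+RL^{-2/3})H^3\le CL^{-1/6}H^3.
\]
As $\bar\Delta_1\ge H/2$, we again obtain $H-H'\le CL^{-1/6}H$. The claim follows because
$H'\le h\le H$ and $L^{-1/6}=o(\eta)$.
\end{proof}

From now on we work on the convex set of partitions
\[
T=\{v:\max_j|\Delta_j-h|\le\eta h\}.
\]

\subsection{The noise process}

For $v\in T$ put $X_0(v)=\int(\psi_v-\psi_*)\,\dd B$. This is a centred Gaussian process
with continuous paths. The truncation at $h$ in the next lemma is what makes the
degrees of freedom fall beyond $n^{1/6}$.

\begin{lemma}
\label{lemma:variance}
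Let $v,v'\in T$ and $e_j=v_j'-v_j$. Then
\begin{align*}
\E\{X_0(v)-X_0(v')\}^2&\le(1+C\sqrt\eta)\,h^2\sum_j(|e_j|\wedge h),\\
\E\{X_0(v)-X_0(v')\}^2&\ge(1-C\eta)\,h^2\sum_j|e_j|-Ch\sum_je_j^2.
\end{align*}
\end{lemma}

\begin{proof}
Use the variable $z=\phi(x)$ and put $\omega=(m')^{1/3}$, so that $\dd m/\dd z=\omega$ and
$\dd x=\dd z/\omega^2$. With $\chi_v=\psi_v/\omega$, the variance is $\sum_jJ_j$, where
$J_j=\int_{v_{j-1}}^{v_j}(\chi_v-\chi_{v'})^2\,\dd z$. Taylor expansion gives
\begin{equation}
\label{eq:saw}
\chi_v(z)=\half(v_{j-1}+v_j)-z+O(h^2)\quad\text{for }v_{j-1}<z\le v_j,
\end{equation}
and likewise for $v'$. Note that $h=O(\eta)$ and $|e_j-e_{j-1}|\le2\eta h$. Put
\[
\rho_j=|e_{j-1}|+|e_j|,\qquad k_j=(e_{j-1})_+\wedge h+(e_j)_-\wedge h,
\]
so that $\sum_jk_j=\sum_j(|e_j|\wedge h)$.

Suppose that $\rho_j\le h/4$. Window $j$ of $v$ then consists of a part inside window $j$
of $v'$, and parts of total size $k_j$ inside the neighbouring windows of $v'$. On the
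first part $\chi_v-\chi_{v'}=O(\rho_j)$, because a window average of $m$ is Lipschitz in
the endpoints. On the other parts (\ref{eq:saw}) gives
$|\chi_v-\chi_{v'}|=h+O(\eta h+\rho_j)$. Hence
\begin{equation}
\label{eq:Jj}
J_j=\{1+O(\eta)\}h^2k_j+O(h\rho_j^2).
\end{equation}
The resulting inequality $J_j\ge(1-C\eta)h^2k_j-Ch\rho_j^2$ also holds when $\rho_j>h/4$,
since its right side is then negative for large $C$. Summing, and using
$|e|\wedge h\ge|e|-e^2/h$, proves the lower bound.

For the upper bound it suffices to show that
\[
J_j\le h^2k_j+C\sqrt\eta\,h^2(\rho_j\wedge h).
\]
If $\rho_j\le\sqrt\eta\,h$, this follows from (\ref{eq:Jj}). Otherwise we use
(\ref{eq:saw}). On window $j$, outside a set of size $O(\eta h)$, each of $\chi_v$ and
$\chi_{v'}$ is within $O(\eta h)$ of a centred sawtooth function with slope $-1$ and
period $h$. If two such functions are offset by $\theta h$, with $0\le\theta\le1$, their
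squared difference integrates to $\theta(1-\theta)h^3$ over a period. When
$|e_j|\le h/4$ we may take $\theta=|e_j|/h$, and always $\theta(1-\theta)\le1/4$. Therefore
\[
J_j\le h^2(|e_j|\wedge h)+C\eta h^3\le h^2k_j+C\eta h^3.
\]
This is enough, since $\eta h\le\sqrt\eta\,(\rho_j\wedge h)$ in the present case.
\end{proof}

\subsection{The least squares criterion}

Let $G(v)$ be $\sum\eps_i^2$ minus the smallest residual sum of squares for the partition
$v$, so that $G=\max_vG(v)$. Put
\[
G_0=\sumin\{2\eps_i\psi_*(x_i)-\psi_*(x_i)^2\},\qquad\text{so that}\quad\E G_0=-nA_d.
\]

\begin{lemma}
\label{lemma:criterion}
The least false partition is unique. On $\calE$, for all $v\in T$ and with $u=v-v^*$,
\[
\bigl|G(v)-G_0-2\sigma\sqrt n\,X_0(v)+\half nhD(u)\bigr|\le C\eta\,nhD(u)+Cn^{1/3}.
\]
\end{lemma}

\begin{proof}
By Pythagoras' theorem,
\[
G(v)=2\sumin\eps_i\psi_v(x_i)-nA(v)-R(v)
+\sum_jN_{I_j}^{-1}\Bigl[\sum\nolimits_{I_j}\{\eps_i-\psi_v(x_i)\}\Bigr]^2,
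\]
where $R(v)=\sumin\psi_v(x_i)^2-nA(v)$. The last term is $O(d\log n)=O(n^{1/3})$, by
(\ref{eq:E1}), (\ref{eq:E2}) and (\ref{eq:BV}), since $\int_{I_j}\psi_v\,\dd x=0$. Next,
$\psi_v-\psi_*$ is the difference of two bounded monotone step functions. Summation by
parts and (\ref{eq:E3}) give
\[
\sumin\xi_i(\psi_v-\psi_*)(x_i)=\sqrt n\,X_0(v)+O(n^{1/4}\log n).
\]
It remains to treat $A(v)$ and $R(v)$.

Since $q(z,0)=1$ in (\ref{eq:AI}), the first two derivatives of $q$ in $z$ are
$O(\Delta)$. As a function of $(z,\Delta)$, the error $A(I)$ thus has second derivatives
\[
A_{\Delta\Delta}=\half\Delta+O(\Delta^2),\qquad A_{z\Delta}=O(\Delta^3),\qquad
A_{zz}=O(\Delta^4).
\]
We also have $\sum_ju_j^2\le2d^2D(u)$. So at every point of $T$ the second derivative of
$A(v)$ in the direction $u$ is $\{1+O(\eta)\}hD(u)$. By Lemma \ref{lemma:regular}, $v^*$
is an interior point of $T$, and the gradient vanishes there. Hence
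\[
A(v)-A(v^*)=\{1+O(\eta)\}\half hD(u).
\]
This also proves uniqueness, since all minimisers lie in $T$.

The vanishing of the gradient means that
$\{m(\gamma_j^*)-a_j^*\}^2=\{m(\gamma_j^*)-a_{j+1}^*\}^2$, that is,
\begin{equation}
\label{eq:foc}
2m(\gamma_j^*)=a_j^*+a_{j+1}^*.
\end{equation}
Let $g=\psi_v^2-\psi_*^2$ and $U_j=\sum_{|i-j|\le2}|u_i|$. We claim that
$\|g\|_{I_j^*}\le ChU_j$. Always $\|g\|_{I_j^*}\le Ch^2$, because $I_j^*$ meets at most three
windows of $v$. We may therefore assume that $U_j<h/4$. Then $I_j^*$ splits into at most
three pieces, on which $g=(a_k-a_j^*)(a_k+a_j^*-2m)$ with $k=j-1,j,j+1$. For $k=j$ the
first factor is $O(U_j)$ and the second has norm $O(h)$. For $k=j\pm1$ the first factor is
$O(h)$. The piece then has length $O(U_j)$ and adjoins an endpoint of $I_j^*$, and
$a_k-a_k^*=O(U_j)$. By (\ref{eq:foc}), the second factor has norm $O(U_j)$ on that piece.
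This proves the claim.

Now apply (\ref{eq:BV}) on each $I_j^*$, and use $|u_j|\le\{2dD(u)\}^{1/2}$:
\begin{align*}
|R(v)-R(v^*)|&\le C(nh\log n)^{1/2}h\sum_j|u_j|\le C\{nhD(u)\}^{1/2}(d\log n)^{1/2}\\
&\le\eta\,nhD(u)+C\eta^{-1}d\log n.
\end{align*}
By Assumption \ref{assumption:d}, $\eta^{-1}\log n\le(n^{1/3}/d)^{1/7+1/2}\le n^{1/3}/d$.
The last term is thus $O(n^{1/3})$, and collecting the four estimates proves the lemma.
\end{proof}

\section{The AJIC under a smooth curve}
\label{section:ajic}

We can now evaluate the bias. Recall that $\mu$ is defined in (\ref{eq:mu}) without
reference to the regression problem, and that $\mu(L)\sim\alpha\log L$ with
$0<\alpha<\infty$.

\begin{theorem}
\label{theorem:bias}
Under Assumptions \ref{assumption:data} and \ref{assumption:d}, with
$L=\lfloor\min(d,n^{1/3}/d)\rfloor$,
\begin{equation}
\label{eq:bias}
b_n(d)={2^{8/3}\over3}\,V\Bigl({n\over\sigma^2}\Bigr)^{1/3}
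\bigl\{\mu(L)+O(\sqrt{\log L})\bigr\}.
\end{equation}
In particular (\ref{eq:main}) holds. The risk and the expected residual sum of squares
are
\begin{align*}
\E\sumin\{\hatt m(x_i)-m(x_i)\}^2&=nA_d+\{\half+o(1)\}\sigma^2b_n(d),\\
\E\sumin\{y_i-\hatt m(x_i)\}^2&=n\sigma^2+nA_d-\{\tfrac32+o(1)\}\sigma^2b_n(d).
\end{align*}
\end{theorem}

\begin{proof}
We first put the criterion on the scale of Section \ref{section:chain}. For a
sufficiently large constant $C_0$, define
\[
\nu_\pm=2\sigma\sqrt n\,h(1\pm C_0\sqrt\eta),\qquad\beta_\pm=\half nh(1\mp C_0\eta),
\]
and
\[
s_\pm=(\nu_\pm/\beta_\pm)^{2/3},\qquad
\kappa_\pm=\beta_\pm s_\pm^2=\nu_\pm s_\pm^{1/2},\qquad\Lambda_\pm=h/s_\pm.
\]
Then $s_\pm\asymp n^{-1/3}$ and $\Lambda_\pm\asymp n^{1/3}/d$, so $d\wedge\Lambda_\pm\asymp L$.
Also
\begin{equation}
\label{eq:kappa}
\kappa_\pm d=2^{5/3}\sigma^{4/3}Vn^{1/3}\{1+O(\sqrt\eta)\},\qquad\sqrt\eta\,\mu(L)\to0.
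\end{equation}
For paths $w$ with $v^*+s_\pm w\in T$, let
\[
X_\pm(w)=2\sigma\sqrt n\,X_0(v^*+s_\pm w)/\kappa_\pm.
\]
By Lemma \ref{lemma:variance}, $X_+$ is $\Lambda_+$-dominated, and $X_-$ satisfies the
variance condition of Lemma \ref{lemma:chain}(iii) with $\Lambda=\Lambda_-$. By
Lemma \ref{lemma:regular}, the index set of $X_-$ contains all paths with slopes at most
$\half\eta\Lambda_-$, and $\half\eta\Lambda_-\ge cL^{6/7}\ge L^{4/5}$.

Let $\hatt v$ be the least squares partition. Put $\hatt w=(\hatt v-v^*)/s_+$ on $\calE$,
and $\hatt w=0$ otherwise. Lemmas \ref{lemma:regular} and \ref{lemma:criterion} show that,
on $\calE$,
\[
\kappa_-\sup(X_--D)-Cn^{1/3}\le G-G_0\le\kappa_+\{X_+(\hatt w)-D(\hatt w)\}+Cn^{1/3}.
\]
All these variables have second moments $O(n^2)$, since $|G|+|G_0|\le C(n+\sum\eps_i^2)$
and $\sup|X_0|\le C\sup|B|$. The complement of $\calE$ thus contributes $o(1)$ to their
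means. Take expectations, and use (\ref{eq:kappa}) and parts (i) and (iii) of
Lemma \ref{lemma:chain}. We obtain
\begin{equation}
\label{eq:EG}
\E G=-nA_d+2^{5/3}\sigma^{4/3}Vn^{1/3}\{\mu(L)+O(1)\},
\end{equation}
and, for use in the next section,
\begin{equation}
\label{eq:nearmax}
\E\{X_+(\hatt w)-D(\hatt w)\}\ge d\{\mu(L)-C\}.
\end{equation}

Write $G_\sigma$ for the gain at noise level $\sigma$. The expression maximised in
(\ref{eq:G}) is affine in $\sigma$. Inserting the fit for level $\sigma$ into the problem
for level $\sigma(1+t)$ therefore gives
\[
\E G_{\sigma(1+t)}-\E G_\sigma\ge2t\sigma^2b_n(d)\quad\text{for }|t|\le\half.
\]
The estimate (\ref{eq:EG}) is uniform over these noise levels, and $A_d$ does not depend
on $\sigma$. So the left side equals
\[
2^{5/3}\sigma^{4/3}Vn^{1/3}\bigl[\tfrac43t\mu(L)+O\{t^2\mu(L)+1\}\bigr].
\]
Taking $t=\pm\mu(L)^{-1/2}$ proves (\ref{eq:bias}). Finally, by (\ref{eq:G}) the risk is
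$2\sigma^2b_n(d)-\E G$ and the expected residual sum of squares is $n\sigma^2-\E G$. By
(\ref{eq:bias}) and (\ref{eq:EG}), $\E G+nA_d\sim\tfrac32\sigma^2b_n(d)$, which gives both
formulae.
\end{proof}

In linear regression, the term $2\sigma^2b$ is divided equally between a smaller residual
sum of squares and a larger risk. Here the division is three to one. It is the
statistical counterpart of the ratio between optimal value and Dirichlet energy in
\citet[Theorem 2]{OPW25}.

\begin{remark}
The correction can be estimated from the fit itself. With $\hatt a_j$ the fitted levels
and $n_j$ the window counts, put
\[
\hatt V=\sum_{j=1}^{d-1}|\hatt a_{j+1}-\hatt a_j|^{2/3}(n_j/n)^{1/3},\qquad
\hatt b={2^{8/3}\over3}\,\hatt V\Bigl({n\over\sigma^2}\Bigr)^{1/3}\mu(L).
\]
On $\calE$, each $\hatt a_j$ is within $C\{\log n/(nh)\}^{1/2}=o(h)$ of the average of $m$
over its window. With $\omega_j=m'(\hatt\gamma_j)^{1/3}$, Lemma \ref{lemma:regular} and
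(\ref{eq:E1}) then give $\hatt a_{j+1}-\hatt a_j\sim h\omega_j$ and $n_j/n\sim h/\omega_j^2$,
uniformly in $j$. Each term of $\hatt V$ is thus asymptotic to $h$, and
$\hatt b/b_n(d)\to1$ in probability. The score $2\ell_n(\hatt m)-2\hatt b$ is the
counterpart of the AJIC for a smooth curve. The factor $\mu(L)$ can be simulated once for
all data sets.
\end{remark}

\section{The break point estimators}
\label{section:breaks}

The error in (\ref{eq:nearmax}) is no larger than the contribution of a bounded number
of scales. This is accurate enough to find the size of the break point errors without
logarithmic losses.

\begin{theorem}
\label{theorem:breaks}
Let Assumptions \ref{assumption:data} and \ref{assumption:d} hold, and put
$\delta_n=\max_j|\hatt\gamma_j-\gamma_j^*|$. There are positive constants $c,C$ such that,
for all large $n$,
\begin{equation}
\label{eq:lower}
P\{\delta_n\ge c\min(dn^{-1/3},1/d)\}\ge c,
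\end{equation}
and, if $d\le n^{1/6}$,
\begin{equation}
\label{eq:rate}
c\,dn^{-1/3}\le(\E\delta_n^2)^{1/2}\le C\,dn^{-1/3}.
\end{equation}
Consequently $d\,\delta_n\to0$ in probability if and only if $d=o(n^{1/6})$.
\end{theorem}

\begin{proof}
Both $\phi$ and its inverse are Lipschitz, so
$\delta_n\asymp n^{-1/3}\|\hatt w\|_\infty$ on $\calE$. If $d\le n^{1/6}$, then $L=d$, and
(\ref{eq:nearmax}) is the hypothesis of Lemma \ref{lemma:near}. Hence
$\E\|\hatt w\|_\infty^2\le Cd^2$. Since $\delta_n\le1$ outside $\calE$, this proves the upper
bound in (\ref{eq:rate}).

For general $d$, put $Z=\|\hatt w\|_\infty\wedge\Lambda_+$. By (\ref{eq:nearmax}) and
Lemma \ref{lemma:chain}(ii), $\E Z\ge cL$. We also have $\E Z^2\le CL^2$. This was just shown
for $d\le n^{1/6}$, and for larger $d$ it holds because $\Lambda_+\le CL$. The Paley--Zygmund
inequality gives $P(Z\ge cL)\ge c$. Since $Z=0$ outside $\calE$, this proves
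(\ref{eq:lower}), and with it the lower bound in (\ref{eq:rate}).

If $d=o(n^{1/6})$, then (\ref{eq:rate}) shows that $d\,\delta_n\to0$ in mean square.
Otherwise $d^2n^{-1/3}$ is bounded away from zero along a subsequence, and (\ref{eq:lower})
excludes convergence in probability.
\end{proof}

\begin{remark}
The sizes of the windows are estimated much better than their positions. For
$d\le n^{1/6}$, the first bound of Lemma \ref{lemma:near} gives
$d^{-1}\sum_j\E(\hatt\Delta_j-\Delta_j^*)^2\le Cn^{-2/3}\log d$. The factor $d$ in
(\ref{eq:rate}) therefore comes from long runs of break points that err in the same
direction.
\end{remark}

\section{Concluding remarks}
\label{section:remarks}

We close with some limits of the results, and the questions that they raise.

\smallskip
{\sl A. Curves that are not monotone.}
The condition $m'\ne0$ gave us a smooth change of scale and a unique least false
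partition. A symmetric curve with a turning point can have two different best
approximations. The noise then chooses between them, which for fixed $d$ should add a
term of order $\sqrt n$ to the bias. An extension of Theorem \ref{theorem:bias} to such
curves would have to deal with ties and near ties, and is not attempted here.

\smallskip
{\sl B. More windows.}
Since $b_n(n)=n$, the degrees of freedom must rise again beyond the range of
Assumption \ref{assumption:d}. Within that range, the approximation term
$nA_d\sim nV^3/(12d^2)$ is the larger part of the risk. Theorem \ref{theorem:bias} thus
gives the exact cost of estimating the model, but it does not locate the number of
windows that minimises the risk.

\smallskip
{\sl C. Beyond the threshold.}
When $d/n^{1/6}\to\infty$, the bound (\ref{eq:lower}) says that errors comparable to a
window width occur. We expect the largest error to span many windows, but we have not
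determined its order.

\smallskip
{\sl D. The constant.}
We know no closed form for $\alpha$. The subadditivity in Lemma \ref{lemma:split} shows
that $\alpha=\inf_{k\ge2}\mu(k)/\log k$, so each evaluation of a finite chain supplies an
upper bound.

\end{document}
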